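\documentclass{article}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\mathsf{diag}}
\newcommand{\rank}{\mathsf{rank}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{On Optimal Unbiased Low-Rank Approximation of All Matrices at Once}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We ask whether minimum-distortion unbiased rank-$r$ approximations of all matrices can be drawn from one random seed so that they move as little as possible when the target moves. Over the complex numbers we give a procedure that does this. For every two targets, the expected squared distance between its outputs is at most $800$ times that of \emph{any} two minimum-distortion approximations, even ones designed jointly for that pair. The constant is independent of the dimensions, the rank, and the spectral gaps. Over the real numbers a topological obstruction rules out every finite constant, already for $2\times2$ matrices and $r=1$.
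\end{abstract}

\section{Introduction}
Let $P\in\mathbb{C}^{n\times m}$ be a target matrix and $r\geq1$ a rank budget. Call a random matrix $Q$ an \emph{optimal approximation} of $P$ if $\E[Q]=P$, $\rank(Q)\leq r$ almost surely, and the distortion $\E\|P-Q\|_F^2$ is as small as these two constraints allow. Often the target drifts over time, or several machines hold slightly different copies of it, and we would like the approximations to stay close to each other. Define a \emph{sampler} to be a family $Q(P)$ of optimal approximations, one for each $P$, on a common probability space. It has \emph{stretch} at most $C$ if
\begin{equation}\label{eq:stretch}
\E\|Q(P)-Q(P')\|_F^2\;\leq\; C\;\E\|\tilde Q-\tilde Q'\|_F^2
\end{equation}
for all $P,P'$ and all jointly distributed optimal approximations $\tilde Q$ of $P$ and $\tilde Q'$ of $P'$. The right side may be tailored to the pair, whereas the sampler sees one target at a time. This note proves two statements.
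\begin{itemize}
\item[(A)] \emph{Over $\mathbb{C}$, Algorithm \ref{alg} below is a sampler with stretch at most $800$, for all $n$, $m$ and $r$.}
\item[(B)] \emph{If targets and approximations are required to be real, and $r<\min(n,m)$, then no sampler has finite stretch.}
\end{itemize}

The minimum distortion for a single target was found by Benzing et al.\ \cite{benzing}. Barnes, Cameron and Howard \cite{bch} attain it more simply, by applying the vector sparsification of \cite{eus} to the singular values. They also observe that optimal approximations of a matrix, unlike those of a vector, need not be diagonal in the singular basis and are far from unique. Statement (A) spends this freedom on stability.

A small example shows that the freedom is needed. Take $r=1$, $0<\varepsilon<1$, and
$$P=\begin{bmatrix}1+\varepsilon&0\\0&1-\varepsilon\end{bmatrix},\qquad P'=\begin{bmatrix}1&\varepsilon\\\varepsilon&1\end{bmatrix}.$$
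The procedure of \cite{bch} returns twice the projection onto a singular vector. The two singular bases differ by $45$ degrees, so its outputs are at squared distance $4$ however the seed is shared. Now let $\eta$ be the mean-zero random variable supported on the two roots of $\eta^2+(\eta+\varepsilon)^2=1$. Then
$$\tilde Q=P+\eta\begin{bmatrix}1&1\\1&-1\end{bmatrix},\qquad \tilde Q'=P'+\eta\begin{bmatrix}1&1\\1&-1\end{bmatrix}$$
are also optimal, and their squared distance is $4\varepsilon^2$. Algorithm \ref{alg} achieves $O(\varepsilon^2)$ without being told the other target.

The closest earlier work concerns the vector version of the question, known as correlated sampling on the hypersimplex. There one draws an $r$-element set with given inclusion probabilities, and compares the expected symmetric difference of two sets with the $\ell_1$ distance between the probabilities. Naor et al.\ \cite{naor} obtained a factor $O(\log r)$, and Cesari and Colomboni \cite{cc}, building on Anari, Haqi and Ma \cite{ahm}, obtained a constant. These results apply to targets with a common singular basis. Even for such targets, diagonal outputs must move by order $\varepsilon$ in mean square when the inclusion probabilities move by $\varepsilon$. Our outputs move by $O(\varepsilon^2)$ in mean square near every full-rank target with no singular value at the threshold $c$ defined below, including targets with repeated singular values.

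Other work on the stability of low-rank approximation either drops unbiasedness and counts changes along a stream \cite{wz}, or studies products of independent approximations of one matrix \cite{liu}. Our procedure is a Gaussian range finder \cite{hmt} with adjusted weights, so the random subspace has a matrix angular central Gaussian law \cite{chikuse}. We are not aware of an earlier treatment of \eqref{eq:stretch} over either field. We have not optimized the constant, and we make no claim about running time.

\section{The Sampling Procedure}
If $\rank(P)\leq r$, the only optimal approximation is $P$, and we return it. When either target is of this kind the two expectations in \eqref{eq:stretch} are equal. So assume that $N=\rank(P)>r$, and take a compact singular value decomposition $P=U\diag(d_1,\ldots,d_N)V^*$ with $d_1\geq\cdots\geq d_N>0$. Define $c>0$ and $p_1,\ldots,p_N$ by
$$p_i=\min(1,d_i/c),\qquad \sum_{i=1}^Np_i=r .$$
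The $k<r$ indices with $p_i=1$ are the heavy components of \cite{bch}.

We first read off all the optimal approximations from the lower bound in \cite{benzing,bch}. Put $\bar P=U\diag(\max(d_i,c))V^*$. Every unbiased $Q$ satisfies $\E\|Q-P\|_F^2=\E\|Q-\bar P\|_F^2-\|\bar P-P\|_F^2$, and \cite[Section 3]{bch} exhibits one that is always a best rank-$r$ approximation of $\bar P$. Hence an unbiased $Q$ is optimal exactly when it is almost surely a truncation of some singular value decomposition of $\bar P$. Equivalently,
\begin{equation}\label{eq:all}
Q=S+cZ,\qquad S=U\diag\big((d_i-c)_+\big)V^*,\qquad Z=URV^*,
\end{equation}
where $R$ is a random rank-$r$ orthogonal projection with $\E R=\diag(p_1,\ldots,p_N)$. Any such $R$ almost surely fixes the first $k$ basis vectors.

The task is therefore to sample a projection with a prescribed mean. For $1\leq r<D$, let $G$ be a $D\times r$ matrix of independent standard complex Gaussians. For invertible $B$, let $\Pi(B)$ be the orthogonal projection onto the range of $BG$. If $B=\diag(\sqrt{a_i})$, the law of $\Pi(B)$ is invariant under conjugation by diagonal unitaries, so its mean is diagonal. That diagonal is the gradient of
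$$\phi(\theta)=\E\log\det\big(G^*\diag(e^{\theta_i})G\big)$$
at $\theta_i=\log a_i$. Equation \eqref{eq:meanderiv} below shows that $\phi$ is convex, and strictly so except along constant vectors. By the Cauchy--Binet formula, $\phi(\theta)\geq\max_{|T|=r}\sum_{i\in T}\theta_i-\mathrm{const}$. So for $p\in(0,1)^D$ with sum $r$, the function $\phi(\theta)-\sum_ip_i\theta_i$, which is unchanged by adding a constant to $\theta$, has a unique minimizer with $\sum_i\theta_i=0$. We call $a_i=e^{\theta_i}$ the \emph{calibrated weights} for $p$. They give $\E\Pi(B)=\diag(p)$, and by uniqueness equal probabilities receive equal weights.

It remains to tie the Gaussian matrix to the ambient space, so that the output does not depend on a choice of singular vectors. We take $D=n+m$ and use the isometry $W=\frac1{\sqrt2}\left[\begin{smallmatrix}U\\V\end{smallmatrix}\right]$. The result is Algorithm \ref{alg}.

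\begin{algorithm}
\caption{Optimal Unbiased Low-Rank Approximation with Constant Stretch}
\label{alg}
\begin{algorithmic}[1]
\State {\bf seed} a standard complex Gaussian matrix $G\in\mathbb{C}^{(n+m)\times r}$, shared by all targets
\State {\bf given} $P\in\mathbb{C}^{n\times m}$; {\bf if} $\rank(P)\leq r$ {\bf return} $P$
\State {\bf compute} $U,V,W,S,c,k$ and $p_1,\ldots,p_N$
\State $(a_{k+1},\ldots,a_N)\leftarrow$ calibrated weights for $(p_{k+1},\ldots,p_N)$, with rank $r-k$
\State $\Gamma_1\leftarrow$ first $k$ rows of $W^*G$, and $\Gamma_2\leftarrow$ remaining $N-k$ rows
\State $O\leftarrow$ an $r\times(r-k)$ matrix with orthonormal columns spanning $\ker\Gamma_1$
\State $R_0\leftarrow$ orthogonal projection onto the range of $\diag(\sqrt{a_i})\,\Gamma_2O$
\State {\bf return} $Q(P)=S+c\,U(I_k\oplus R_0)V^*$
\end{algorithmic}
\end{algorithm}

Given $\Gamma_1$, the matrix $\Gamma_2O$ is standard Gaussian. Thus $R=I_k\oplus R_0$ has mean $\diag(p)$, and $Q(P)$ is optimal by \eqref{eq:all}.

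For the analysis we attach to every approximation of the form \eqref{eq:all} the projection
\begin{equation}\label{eq:dilate}
\Pi=WRW^*=\frac12\begin{bmatrix}ZZ^*&Z\\Z^*&Z^*Z\end{bmatrix},\qquad\text{with mean}\quad X=f\left(\frac1c\begin{bmatrix}0&P\\P^*&0\end{bmatrix}\right),
\end{equation}
where $f(t)=\min(1,t_+)$. For Algorithm \ref{alg}, this projection is a limit of projections $\Pi(B)$. Let $B_\varepsilon$ act as $1/\varepsilon$ on the first $k$ columns of $W$, as $\sqrt{a_i}$ on column $i>k$, and as $\varepsilon$ on the orthogonal complement of these columns. Complete $O$ to a unitary $[O_1,O]$. As $\varepsilon\to0$, the matrix $[\varepsilon B_\varepsilon GO_1,\,B_\varepsilon GO]$ almost surely converges to a rank-$r$ matrix with the same range as $\Pi$. Hence
\begin{equation}\label{eq:limit}
\Pi(B_\varepsilon)\to\Pi\quad\text{almost surely.}
\end{equation}
Since $B_\varepsilon$ is determined by $X$, the output does not depend on which singular value decomposition was used.

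\section{Sensitivity of the Procedure}
For Hermitian matrices $0\preceq X,X'\preceq I$, define the Hellinger-type distance
$$h(X,X')^2=\big\|\sqrt X-\sqrt{X'}\big\|_F^2+\big\|\sqrt{I-X}-\sqrt{I-X'}\big\|_F^2 .$$
Our goal here is the bound
\begin{equation}\label{eq:upper}
\E\|\Pi(B)-\Pi(B')\|_F^2\leq200\,h\big(\E\Pi(B),\E\Pi(B')\big)^2
\end{equation}
for all positive definite $B,B'$ and all $1\leq r<D$. By \eqref{eq:limit} and bounded convergence, it then holds for the projections of Algorithm \ref{alg} as well. We prove it by comparing the speed of $\Pi(B)$ with the speed of its mean. Until the last step we work in an eigenbasis of $B$, and write
$$B=\diag(b_i),\qquad a_i=b_i^2=e^{\theta_i},\qquad \Pi=\Pi(B),\qquad X=\E\Pi=\diag(p_i),\qquad q_i=1-p_i .$$

\paragraph{Derivatives.}
Perturb $B$ in an arbitrary direction $\dot B$, and let $M=\dot BB^{-1}$. Then $\dot\Pi=(I-\Pi)M\Pi+\Pi M^*(I-\Pi)$. This is bounded uniformly in $G$, so we may differentiate under the expectation. For $i\neq j$ and $y\in\mathbb{C}^D$, put
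$$\kappa_{ij}=\E[(1-\Pi_{ii})\Pi_{jj}],\qquad w_{ij}=\E|\Pi_{ij}|^2,\qquad \mathcal E(y)=\sum_{i<j}w_{ij}|y_i-y_j|^2 .$$
The numbers $\kappa_{ij}$ and $w_{ij}$ are positive. Invariance under diagonal unitaries gives $\E[(I-\Pi)_{i\ell}\Pi_{\ell'j}]=0$ unless the multisets $\{i,\ell'\}$ and $\{\ell,j\}$ coincide. (This step fails for real $G$.) Also $\Pi_{ii}(1-\Pi_{ii})=\sum_{j\neq i}|\Pi_{ij}|^2$. With $y_i=M_{ii}$, we find
\begin{gather}
\dot X_{ij}=\kappa_{ij}M_{ij}+\kappa_{ji}\overline{M_{ji}}\quad(i\neq j),\qquad \dot X_{ii}=2\re\sum_{j\neq i}w_{ij}(y_i-y_j),\label{eq:meanderiv}\\
\E\|\dot\Pi\|_F^2=2\,\E\tr\big(M^*(I-\Pi)M\Pi\big)=2\sum_{i\neq j}\kappa_{ij}|M_{ij}|^2+2\mathcal E(y).\label{eq:speed}
\end{gather}
In particular $\partial p_i/\partial\theta_j=-w_{ij}$ for $j\ne i$, and the Hessian of $\phi$ is the quadratic form $\mathcal E$.

Multiplying $B$ on the right by a unitary does not change the law of $\Pi$. So $\dot X=0$ when $M=B\Omega B^{-1}$ with $\Omega$ skew-Hermitian, and \eqref{eq:meanderiv} gives $\kappa_{ij}/a_j=\kappa_{ji}/a_i$. Call this number $\lambda_{ij}$. For Hermitian $\dot B$ we have $M_{ij}=\dot B_{ij}/b_j$, and therefore
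\begin{equation}\label{eq:offdiag}
\dot X_{ij}=\lambda_{ij}(b_i+b_j)\dot B_{ij},\qquad \kappa_{ij}|M_{ij}|^2=\frac{|\dot X_{ij}|^2}{\lambda_{ij}(b_i+b_j)^2}\leq\frac{|\dot X_{ij}|^2}{\kappa_{ij}+\kappa_{ji}} .
\end{equation}
We now need lower bounds on $\kappa_{ij}+\kappa_{ji}$ and on $\mathcal E$.

\paragraph{The law of a diagonal entry.}
For $x\in\mathbb{R}$, let
$$\pi_i=\pi_i(x)=\frac{a_ie^x}{1+a_ie^x},\qquad u_i=\frac{d\pi_i}{dx}=\pi_i(1-\pi_i).$$
Under $\PP_x$, let $J$ be a random set that contains each index $i$ independently with probability $\pi_i$. Write $K=|J|$, $K_i=|J\setminus\{i\}|$ and $K_{ij}=|J\setminus\{i,j\}|$. Integrals without limits are over $x\in\mathbb{R}$. For an integer $t$, the function $F(x)=\PP_x(K\geq t)$ satisfies
\begin{equation}\label{eq:hazard}
F'=\sum_ju_j\PP_x(K_j=t-1)=\operatorname{Cov}_x(K,1_{K\geq t})\geq F(1-F),
\end{equation}
because the conditional means of $K$ on $\{K\geq t\}$ and $\{K<t\}$ differ by at least one. The same holds with one index removed, and in particular for $F_i(x)=\PP_x(K_i\geq r)$.

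Let $g_j^*$ be the rows of $G$, let $H=\sum_{j\neq i}a_jg_jg_j^*$, and let $\xi=\log(g_i^*H^{-1}g_i)$. The Sherman--Morrison formula gives $\Pi_{ii}=\pi_i(\xi)$. We claim that $\xi$ has distribution function $F_i$. This is a formula of Gao, Smith and Clark \cite{gsc}, and it identifies the $p_i$ with the inclusion probabilities of Ros\'en's Pareto sampling \cite{rosen}. We include a short derivation. Substituting $g_i=H^{1/2}z$ and using the unitary invariance of $H$ shows that $e^\xi$ has density
$$\frac{s^{r-1}}{(r-1)!}\,\E\big[\det H\;e^{-sH_{11}}\big],\qquad s>0 .$$
Expand $\det H=\sum_T\big(\prod_{j\in T}a_j\big)|\det G_T|^2$ over $r$-sets $T$ not containing $i$. The factor $e^{-sH_{11}}$ has mean $\prod_{j\neq i}(1+sa_j)^{-1}$ and tilts the variance of $G_{j1}$ to $(1+sa_j)^{-1}$. Under the tilted law, $|\det G_T|^2$ has mean $(r-1)!\sum_{j\in T}(1+sa_j)^{-1}$. Setting $s=e^x$, the density of $\xi$ is
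$$\sum_T\PP_x(J\setminus\{i\}=T)\sum_{j\in T}(1-\pi_j)=\sum_{j\neq i}u_j\PP_x(K_{ij}=r-1)=F_i'(x),$$
as claimed.

Now write $\Pi_{ii}=\int u_i1_{x<\xi}\,dx$, where $u_i\,dx$ is a probability measure. Convexity of the variance and \eqref{eq:hazard} give
$$\operatorname{Var}(\Pi_{ii})\leq\int u_iF_i(1-F_i)\,dx\leq\int u_iF_i'\,dx=\E[\Pi_{ii}(1-\Pi_{ii})].$$
The two ends of this chain add up to $p_iq_i$, so $\E[\Pi_{ii}(1-\Pi_{ii})]\geq p_iq_i/2$. It follows that
\begin{align}
\kappa_{ij}+\kappa_{ji}&=\E\big[\Pi_{ii}(1-\Pi_{ii})+\Pi_{jj}(1-\Pi_{jj})+(\Pi_{ii}-\Pi_{jj})^2\big]\notag\\
&\geq\tfrac12\big(p_iq_i+p_jq_j+(p_i-p_j)^2\big)\geq\tfrac14(p_i+p_j)(q_i+q_j).\label{eq:kappa}
\end{align}
Differentiating $p_i=\int u_i(1-F_i)\,dx$ with respect to $\theta_j$ also gives
\begin{equation}\label{eq:w}
w_{ij}=\int u_iu_j\PP_x(K_{ij}=r-1)\,dx .
\end{equation}

\paragraph{A Poincar\'e inequality.}
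Next we show that for every real vector $y$,
\begin{equation}\label{eq:poincare}
\min_{\mu\in\mathbb{R}}\sum_ip_iq_i(y_i-\mu)^2\leq25\,\mathcal E(y).
\end{equation}
This plays the role that covariance bounds for conditional Poisson sampling play in \cite{ahm,cc}. The proof compares our probabilities with that design, a comparison familiar in survey sampling \cite{btl}.

Let $\nu(x)=\PP_x(K=r)$, $\nu_*=\max\nu$ and $L=\int\nu\,dx$. Let $T$ have the law of $J$ given $K=r$. This law is proportional to $\prod_{i\in T}a_i$ and does not depend on $x$. Put $\hat p_i=\PP(i\in T)$ and $\hat q_i=1-\hat p_i$. The events $i\in T$ and $j\in T$ are negatively correlated, by Newton's inequality $e_{r-2}e_r\leq e_{r-1}^2$ for the elementary symmetric polynomials of the other weights. Define
$$\alpha(x)=\sum_i\hat q_i\pi_i,\qquad \beta(x)=\sum_i\hat p_i(1-\pi_i),\qquad \delta(x)=\alpha-\beta=\sum_i\pi_i-r .$$
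By \eqref{eq:hazard}, $\nu\beta$ and $\nu\alpha$ are the derivatives of $\PP_x(K\geq r)$ and $\PP_x(K>r)$ respectively, and
\begin{equation}\label{eq:ab}
\int\nu\alpha\,dx=\int\nu\beta\,dx=1,\qquad \nu'=-\nu\delta,\qquad \beta\geq\PP_x(K<r),\qquad \alpha\geq\PP_x(K>r).
\end{equation}
Since $\delta$ is increasing, $\nu$ is unimodal, and it vanishes at $\pm\infty$.

We first bound $p_iq_i$ from above. The density of $\xi$ gives
$$p_i=\int\pi_iF_i'\,dx=\int\nu\,\E\Big[1_{i\in T}\sum_{j\notin T}\pi_j\Big]dx=\int\nu\,\E\Big[1_{i\in T}\sum_{j\in T}(1-\pi_j)\Big]dx ,$$
where the last step uses that the two inner sums differ by $\delta$ and that $\int\nu\delta\,dx=0$. By negative correlation, the last expectation is at most $\hat p_i\big(\beta+\hat q_i(1-\pi_i)\big)$. Hence $p_i\leq\hat p_i(1+L\hat q_i)$. The same argument, starting from $q_i=\int(1-\pi_i)F_i'\,dx$ and exchanging the two inner sums in the other direction, gives $q_i\leq\hat q_i(1+L\hat p_i)$. Therefore
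\begin{equation}\label{eq:pq}
p_iq_i\leq\hat q_ip_i+\hat p_iq_i\leq(2+L)\,\hat p_i\hat q_i .
\end{equation}

We next bound $\mathcal E$ from below. By \eqref{eq:w} and negative correlation,
$$w_{ij}=\int\nu\,\PP(i\notin T,\,j\in T)\,\pi_i(1-\pi_j)\,dx\geq\int\nu\cdot\hat q_i\pi_i\cdot\hat p_j(1-\pi_j)\,dx .$$
For independent real random variables $Y_1,Y_2$, and $\mu$ the midpoint of their means, we have $\E(Y_1-Y_2)^2\geq\E(Y_1-\mu)^2+\E(Y_2-\mu)^2$. Apply this for each $x$, with $Y_1=y_i$ with probability $\hat q_i\pi_i/\alpha$ and $Y_2=y_j$ with probability $\hat p_j(1-\pi_j)/\beta$. We get
$$2\mathcal E(y)\geq\int\nu\,\min_\mu\sum_i\big[\beta\hat q_i\pi_i+\alpha\hat p_i(1-\pi_i)\big](y_i-\mu)^2\,dx .$$
The bracket is at least $\min(\alpha,\beta)\hat p_i\hat q_i$. It is also at least $\nu\hat p_i\hat q_i$, because \eqref{eq:ab} gives
$$\beta\pi_i\geq u_i\PP_x(K_i=r-1)=(1-\pi_i)\nu\hat p_i,\qquad \alpha(1-\pi_i)\geq u_i\PP_x(K_i=r)=\pi_i\nu\hat q_i .$$
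Consequently
\begin{equation}\label{eq:gamma}
2\mathcal E(y)\geq\gamma\min_\mu\sum_i\hat p_i\hat q_i(y_i-\mu)^2,\qquad \gamma=\int\nu\max\{\nu,\min(\alpha,\beta)\}\,dx .
\end{equation}

It remains to compare $\gamma$ with $2+L$. By \eqref{eq:ab} we have $1-\nu\leq\alpha+\beta$, so $L\leq\int\nu^2dx+2\leq\gamma+2$. Unimodality gives $\int\nu|\delta|\,dx=2\nu_*$ and $\int\nu^2|\delta|\,dx=\nu_*^2$. The first of these implies
$$\gamma\geq\int\nu\min(\alpha,\beta)\,dx=1-\nu_* .$$
Moreover $\delta'=\sum_iu_i\leq\alpha+\beta=|\delta|+2\min(\alpha,\beta)$, so integration by parts gives
$$2\int\nu^2\delta^2dx=\int\nu^2\delta'\,dx\leq\nu_*^2+2\nu_*(1-\nu_*)\leq1 .$$
By Cauchy--Schwarz, $\nu_*^4\leq\int\nu^2dx\int\nu^2\delta^2dx\leq\gamma/2$. Thus $\gamma\geq\max(1-\nu_*,2\nu_*^4)\geq0.35$, as one sees by splitting at $\nu_*=0.65$. So $2+L\leq\gamma+4\leq12.5\,\gamma$, and \eqref{eq:poincare} follows from \eqref{eq:pq} and \eqref{eq:gamma}.

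\paragraph{From speeds to distances.}
For positive definite $A$ and Hermitian $E$, let
$$\Psi_A(E)=\sup_{H=H^*}\big\{2\tr(HE)-2\tr(AH^2)\big\}.$$
In an eigenbasis of $A$ this equals $\sum_{i,j}|E_{ij}|^2/(A_{ii}+A_{jj})$. It is decreasing in $A$ and homogeneous of degree $-1$ in $A$.

Let $\dot B$ be Hermitian. By \eqref{eq:offdiag} and \eqref{eq:kappa},
$$2\kappa_{ij}|M_{ij}|^2\leq4|\dot X_{ij}|^2\Big(\frac1{p_i+p_j}+\frac1{q_i+q_j}\Big).$$
By \eqref{eq:meanderiv}, $2\mathcal E(y)=\sum_i\dot X_{ii}(y_i-\mu)$ for every $\mu$. Cauchy--Schwarz and \eqref{eq:poincare} then give $2\mathcal E(y)\leq25\sum_i\dot X_{ii}^2/(2p_iq_i)$. Substituting both bounds into \eqref{eq:speed}, we obtain the basis-free inequality
\begin{equation}\label{eq:local}
\E\|\dot\Pi\|_F^2\leq25\big(\Psi_X(\dot X)+\Psi_{I-X}(\dot X)\big).
\end{equation}

Consider the map $B\mapsto\E\Pi(B)$ from $\{B\succ0:\det B=1\}$ to $\{0\prec X\prec I:\tr X=r\}$. It is a bijection: $X$ is diagonal in every eigenbasis of $B$, and the calibrated weights exist, are unique, and are equal for equal probabilities. Its derivative is injective by \eqref{eq:meanderiv} and \eqref{eq:offdiag}, so its inverse is continuously differentiable. Rescaling $B$ does not change $\Pi(B)$. We may therefore move from $B$ to $B'$ along the path whose means are $X_t=(1-t)X+tX'$.

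For Hermitian $H$, and with $A_\pm=\sqrt X\pm\sqrt{X'}$,
$$2\tr\big(H(X-X')\big)=2\re\tr(HA_+A_-)\leq\|HA_+\|_F^2+\|A_-\|_F^2\leq2\tr\big((X+X')H^2\big)+\|A_-\|_F^2 .$$
So $\Psi_{X+X'}(X-X')\leq\|\sqrt X-\sqrt{X'}\|_F^2$, and likewise for $I-X$ and $I-X'$. Since $X_t\succeq\min(t,1-t)(X+X')$, and similarly for $I-X_t$, inequality \eqref{eq:local} gives
$$\E\|\dot\Pi\|_F^2\leq\frac{25\,h(X,X')^2}{\min(t,1-t)}$$
along the path. Minkowski's inequality and $\int_0^1\min(t,1-t)^{-1/2}dt=2\sqrt2$ now prove \eqref{eq:upper}.

\section{Matching Lower Bound}
We now show that no pair of optimal approximations improves on Algorithm \ref{alg} by more than a constant factor. Let $Q=S+cZ$ and $Q'=S'+c'Z'$ be any jointly distributed optimal approximations of targets $P,P'$ of rank greater than $r$. The means $Y=\E Z$ and $Y'=\E Z'$ are determined by the targets. Since $\|Z\|_F^2=\|Z'\|_F^2=r$, expanding the square gives
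\begin{gather}
\E\|Q-Q'\|_F^2=\Delta+cc'\,\E\|Z-Z'\|_F^2,\label{eq:split}\\
\Delta=\|S-S'\|_F^2+2\re\langle S-S',\,cY-c'Y'\rangle+r(c-c')^2 .\notag
\end{gather}
The term $\Delta$ depends only on $P$ and $P'$, and we need to know that it is nonnegative. Write $\|\cdot\|_*$ for the nuclear norm. The matrices $Y,Y'$ are contractions with $\langle S,Y\rangle=\|S\|_*$ and $\langle S',Y'\rangle=\|S'\|_*$, so
$$\re\langle S-S',\,cY-c'Y'\rangle\geq(c-c')\big(\|S\|_*-\|S'\|_*\big).$$
Both $S$ and $S'$ have rank at most $r$. Mirsky's inequality $\sum_i(\sigma_i(S)-\sigma_i(S'))^2\leq\|S-S'\|_F^2$ \cite{mirsky} thus gives $\big|\|S\|_*-\|S'\|_*\big|\leq\sqrt r\,\|S-S'\|_F$. Hence $\Delta\geq(\|S-S'\|_F-\sqrt r\,|c-c'|)^2\geq0$.

We will use the standard fact that $\|\varphi(A)-\varphi(A')\|_F\leq\ell\|A-A'\|_F$ for Hermitian $A,A'$ when $\varphi$ is $\ell$-Lipschitz on the union of their spectra. The projection in \eqref{eq:dilate} is $\frac12(|\mathcal Z|+\mathcal Z)$ with $\mathcal Z=\left[\begin{smallmatrix}0&Z\\Z^*&0\end{smallmatrix}\right]$, and $|\mathcal Z|$ is block diagonal. Taking $\varphi(t)=|t|$ gives
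\begin{equation}\label{eq:zpi}
\|\Pi-\Pi'\|_F^2\leq\|Z-Z'\|_F^2\leq2\|\Pi-\Pi'\|_F^2 .
\end{equation}
By Lieb's theorem \cite{lieb}, $\tr(\sqrt A\sqrt{A'})$ is jointly concave in positive semidefinite $A,A'$. A projection is its own square root, so Jensen's inequality gives $\|\sqrt X-\sqrt{X'}\|_F^2\leq\E\|\Pi-\Pi'\|_F^2$. The same holds for the complementary projections. Together with \eqref{eq:split} and \eqref{eq:zpi}, this shows that every pair of optimal approximations satisfies
$$\E\|Q-Q'\|_F^2\geq\Delta+\tfrac12\,cc'\,h(X,X')^2 .$$
On the other hand, \eqref{eq:upper}, \eqref{eq:split} and \eqref{eq:zpi} show that Algorithm \ref{alg} satisfies
\begin{equation}\label{eq:final}
\E\|Q(P)-Q(P')\|_F^2\leq\Delta+400\,cc'\,h(X,X')^2 .
\end{equation}
Since $\Delta\geq0$, statement (A) follows.

The Lipschitz behavior described in the introduction can be read from \eqref{eq:final}. Near a full-rank target with no singular value equal to $c$, the number $k$ is constant and $c=\sum_{i>k}d_i/(r-k)$ is Lipschitz in $P$. The nonzero eigenvalues of the argument of $f$ in \eqref{eq:dilate} stay away from $0$ and $1$. So $S$, $Y$, $\sqrt X$ and $\sqrt{I-X}$ are Lipschitz in $P$, and \eqref{eq:final} is $O(\|P-P'\|_F^2)$. For instance, suppose that $c=c'$ and that all nonzero singular values of both targets lie in $[\varepsilon c,(1-\varepsilon)c]$. Then $\Delta=0$, the functions $\sqrt f$ and $\sqrt{1-f}$ are $\varepsilon^{-1/2}$-Lipschitz on the spectra, and
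$$\E\|Q(P)-Q(P')\|_F^2\leq\frac{1600}{\varepsilon}\,\|P-P'\|_F^2 .$$

\section{The Real Case}
Finally we prove (B). For $z=x+iy$ in the closed unit disk, consider the real $n\times m$ matrix
$$P_z=2I_{r-1}\;\oplus\;\frac12\begin{bmatrix}1+x&y\\y&1-x\end{bmatrix}\;\oplus\;0 .$$
For $|z|<1$ we have $k=r-1$ and $c=1$. The procedure of \cite{bch} is real on real targets, so the minimum distortion is the same over both fields. By \eqref{eq:all}, the real optimal approximations of $P_z$ are exactly the matrices $P_\zeta$ with $\zeta$ random, $|\zeta|=1$ and $\E\zeta=z$. Also $\|P_\zeta-P_{\zeta'}\|_F^2=|\zeta-\zeta'|^2/2$.

Assume that a real sampler has stretch $C<\infty$. It defines a map $z\mapsto\zeta(z)$ from the open disk into the Hilbert space $L^2$ of complex random variables. We compare it with two couplings. First, if $\omega$ is uniform on the unit circle, then $(\omega+z)/(1+\bar z\omega)$ has modulus one and mean $z$, and is smooth in $z$. So by \eqref{eq:stretch}, $\zeta$ is Lipschitz into $L^2$ on compact subsets of the disk. Second, rotating an optimal $\zeta$ for $z$ gives an optimal one for the rotated point. So for each $\rho<1$, the curve $t\mapsto\zeta(\rho e^{it})$ is $\sqrt C$-Lipschitz into $L^2$.

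A Lipschitz map from a planar domain into a Hilbert space is differentiable almost everywhere, and Stokes' theorem gives
\begin{equation}\label{eq:stokes}
\oint_{|z|=\rho}\im\E\big[\bar\zeta\,d\zeta\big]=2\iint_{|z|<\rho}\im\E\big[\,\overline{\partial_x\zeta}\;\partial_y\zeta\,\big]\,dx\,dy .
\end{equation}
To justify this, mollify $\zeta$ in $z$ to get smooth maps $\zeta_\varepsilon$. They converge uniformly, and their derivatives are bounded and converge almost everywhere, which handles the right side. The left sides for $\zeta_\varepsilon$ and $\zeta$ differ by $\oint\im\E[\overline{(\zeta_\varepsilon-\zeta)}\,(d\zeta_\varepsilon+d\zeta)]$, which tends to zero.

Differentiating $|\zeta|^2=1$ shows that, for almost every $z$, both $\partial_x\zeta$ and $\partial_y\zeta$ are almost surely real multiples of $i\zeta$. So the right side of \eqref{eq:stokes} vanishes. This is an averaged form of the fact that circle-valued maps of finite Dirichlet energy have no vortices \cite{bbm}.

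On the left side, write $z=\rho e^{it}$ and let $\dot\zeta$ be the derivative in $t$. We have $\E\dot\zeta=iz$, $\E|\dot\zeta|^2\leq C$ and $\E|\zeta-z|^2=1-\rho^2$. Therefore, for almost every $t$,
$$\im\E\big[\bar\zeta\dot\zeta\big]=\rho^2+\im\E\big[\overline{(\zeta-z)}\,\dot\zeta\big]\geq\rho^2-\sqrt{C(1-\rho^2)} .$$
The integral over $t$ is zero, so
$$C\geq\frac{\rho^4}{1-\rho^2}\qquad\text{for every }\rho<1 .$$
Letting $\rho\to1$ gives a contradiction and proves (B). Over $\mathbb{C}$ the rank-one projections of a plane form a sphere instead of a circle, and the two partial derivatives need not be parallel.

Real outputs can be recovered at the price of rank. If $P$ is real, the entrywise real part of the output of Algorithm \ref{alg} is unbiased and has rank at most $2r$. Taking real parts does not increase distances, so its distortion is at most the rank-$r$ optimum, and it still obeys \eqref{eq:stretch} with $C=800$ against all optimal rank-$r$ pairs.

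\end{document}
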